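\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZzZ}{\overline{\mathbb Z}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vx}{{\bf x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Closed Forms for Parametric Template Invariants\\ of Quadratic Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric program analysis asks how the best invariant of a program depends on its parameters.
For linear integer programs, parametric strategy iteration or quantifier elimination gives the answer.
Integer arithmetic with multiplication, however, has no quantifier elimination.

We show that least fixpoints can be eliminated nonetheless.
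Consider a monotone system of integer equations whose right-hand sides are maxima of polynomials,
each guarded by a condition of Presburger arithmetic.
We prove that its least solution is a computable piecewise polynomial function of the parameters,
on regions described by polynomial inequalities and congruences.

This gives closed forms for the best inductive invariant in every domain of finitely many linear templates,
for all programs over unbounded integers with linear guards and assignments of degree at most two.
With one parameter, it is decidable whether the domain proves a linear assertion for some, or for all, parameter values.
Such closed forms need not exist with quadratic guards, cubic assignments or division by a variable.
Our construction is effective, but it is not efficient.
\end{abstract}

\section{Introduction}\label{s:intro}

The optimal value of a linear program is a piecewise affine function of its right-hand side.
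A single finite object therefore tells which modes the problem has, and how sensitive the optimum is within each mode.
Gawlitza, Schwarz and Seidl \cite{GSS14} asked for the same kind of information about numerical program invariants.
Their parametric strategy iteration computes least solutions of integer equations with parameters,
and represents them by \emph{region trees}, with linear tests at the nodes and affine functions at the leaves.
Their equations allow neither division nor products of two unknowns, nor even the product of a parameter and an unknown.

The restriction to linear arithmetic appears hard to lift.
The other general approach to parametric analysis, due to Monniaux \cite{Mon10},
defines the best invariant by a first-order formula and eliminates the quantifiers.
Over the integers with multiplication, already the existential theory is undecidable \cite{Mat93}.
Moreover, one would expect fixpoints of polynomial equations to involve roots,
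and their \emph{integer} fixpoints to depend on Diophantine coincidences.
Small examples behave much better than that.

\begin{example}\label{e:intro}
Consider the best interval invariant at the loop head of
\[
u=1;\quad {\bf while}\;(u\leq \vp)\;\; u=u\cdot(\vp-u);
\]
For $\vp\leq 1$, the upper bound is $1$. For $\vp\geq2$, it is $\vp^2/4$ if $\vp$ is even and $(\vp^2-1)/4$ if $\vp$ is odd.
For the program
\[
u=\vp_1;\quad {\bf while}\;(u\geq 0)\;\; u=u\cdot u-\vp_2;
\]
the upper bound is $\vp_1$ if $\vp_1<0$ or $\vp_1^2-\vp_1\leq\vp_2$, and $\infty$ otherwise.
A root of $u^2-\vp_2=u$ separates the two modes, but no root is needed to express the bound itself.
\qed
\end{example}

We prove that this is always so.
Take any program over unbounded integers whose guards are linear and whose assignments have degree at most two,
and any finite set of linear templates, such as those for intervals, differences or octagons.
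Then the bounds of the \emph{best} inductive invariant are given by a computable region tree
with polynomials at the leaves, and polynomial inequalities and congruences at the nodes.
Control flow and the number of parameters are arbitrary, and neither widening nor a rational relaxation is involved.
To our knowledge, these invariants were not previously known to be computable even in the absence of parameters.

The result follows from a theorem on monotone equations of arbitrary degree, which are introduced in Section~\ref{s:basics}.
A least solution cannot be lowered in any direction.
We show that the obstruction can always be expressed by an equation which is \emph{linear} in the unknowns being lowered,
and whose coefficients are bounded independently of the parameters (Section~\ref{s:relations}).
Collecting such equations determines the solution and yields the region tree (Section~\ref{s:trees}).
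Best abstract transformers of quadratic assignments have the required form (Section~\ref{s:quadratic}).
Section~\ref{s:programs} draws the consequences for program analysis, including decidability of parameter synthesis for one parameter.
It also shows that neither the degree of the guards nor that of the assignments can be raised.

\section{Basic Concepts}\label{s:basics}

Let $\ZzZ=\ZZ\cup\{-\infty,\infty\}$, with maximum $\vee$, minimum $\wedge$ and $\sup\emptyset=-\infty$.
Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm.

A \emph{polynomial condition} is a Boolean combination of inequalities $\psi\leq0$ and congruences $\psi\equiv0\pmod r$,
where $\psi$ is a polynomial with integer coefficients and $r$ is a positive integer.
It is a \emph{linear condition} if all these polynomials are affine.
Every formula of Presburger arithmetic can be effectively converted into an equivalent linear condition \cite{Coo72}.

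A \emph{piece} is a pair $(G,P)$. Its \emph{guard} $G$ is a linear condition.
Its value $P$ is either $\infty$, or a polynomial with rational coefficients which is integral at the integer points satisfying $G$.
A finite list of pieces defines the function
\[
f(v)=\sup\{P(v)\mid (G,P)\text{ is in the list and }G(v)\text{ holds}\}
\]
from integer vectors to $\ZzZ$. We call $f$ a \emph{guarded maximum}.
It has degree at most $d$ if all its polynomials do.

Let $\vx=(\vx_1,\ldots,\vx_n)$ be unknowns, $\vp=(\vp_1,\ldots,\vp_k)$ parameters, and $d\geq1$.
A \emph{monotone guarded system} of degree $d$ is a system of equations
\[
\vx_i=F_i(\vx,\vp),\qquad i=1,\ldots,n,
\]
where $F:\ZzZ^n\times\ZZ^k\to\ZzZ^n$ has the following two properties.
\begin{enumerate}
\item For each parameter setting $\pi\in\ZZ^k$, the mapping $F(\cdot,\pi)$ is monotone.
\item Whichever unknowns are fixed to $\infty$ or $-\infty$ (possibly none), each $F_i$ is a guarded maximum of degree at most $d$
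in the remaining unknowns and the parameters.
\end{enumerate}
The system is given by the corresponding lists of pieces.
Individual pieces need not be monotone, and no monotonicity in the parameters is required.

A \emph{post-solution} for $\pi$ is a vector $\eta\in\ZzZ^n$ with $F(\eta,\pi)\leq\eta$.
By the Knaster--Tarski theorem there is a least post-solution $\Xi(\pi)$, and it satisfies all equations.
We call $\Xi$ the \emph{least parametric solution}.

\begin{example}\label{e:ops}
The operators of \cite{GSS14} are guarded maxima of degree one.
For instance, $y\wedge z$ has the pieces $(y\leq z,\,y)$ and $(z\leq y,\,z)$,
and the test $y\,;z$ has the single piece $(y\geq0,\,z)$.
Division $\lfloor y/c\rfloor$ by a constant $c>0$ has the pieces $(y\equiv r\ ({\rm mod}\ c),\,(y-r)/c)$ for $0\leq r<c$.
The monotone products $(y\vee0)(z\vee0)$ and $-(y\wedge0)(z\wedge0)$, which express interval multiplication \cite{GS07,LS07},
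are guarded maxima of degree two.
Any system built from these operators becomes a monotone guarded system once each subexpression has its own unknown.
\qed
\end{example}

For a given system, let $m$ be a positive common multiple of all moduli in guards and all denominators in polynomials.
Let $A\geq2$ be an integer which bounds $n$, $d$, $m$, the length of each list of pieces,
and the absolute values of the coefficients of all inequalities in guards and of all polynomials $mP$.
These numbers do not depend on the parameter setting.

We generalize the region trees of \cite{GSS14} as follows.
A \emph{region tree} is a finite binary decision tree whose tests are polynomial inequalities or congruences in $\vp$,
and whose leaves carry elements of $\QQ[\vp]\cup\{-\infty,\infty\}$, or vectors of such elements.
Regions are allowed to be empty.
A function from $\ZZ^k$ to $\ZzZ$ or $\ZzZ^n$ is \emph{piecewise polynomial} if some region tree computes it.

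\section{Relations Satisfied by Least Solutions}\label{s:relations}

In this section we fix a monotone guarded system and a parameter setting $\pi$.
We omit the argument $\pi$ from right-hand sides, guards and pieces.

First we dispose of infinite values. Substitute the infinite components of $\Xi(\pi)$ for their unknowns, and drop the equations of these unknowns.
We keep the names $F$ and $n$ for what remains, and write $\xi\in\ZZ^n$ for the finite part of $\Xi(\pi)$.
Then $F(\xi)=\xi$, and
\begin{equation}\label{eq:min}
\text{no $\eta\in\ZZ^n$ with $\eta\leq\xi$ and $\eta\neq\xi$ satisfies $F(\eta)\leq\eta$.}
\end{equation}
Indeed, such an $\eta$, extended by the infinite components, would by monotonicity be a post-solution of the original system.

We need two estimates for polynomials.
A \emph{box of side $W$} is a product of sets of $W$ consecutive integers.
By the Schwartz--Zippel lemma \cite{Sch80}, a nonzero polynomial of degree at most $d$ vanishes on at most a fraction $d/W$ of such a box.
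In particular, a non-constant polynomial takes each value on at most this fraction.
The second estimate says that a non-linear polynomial is rarely of linear size.

\begin{lemma}\label{l:density}
Let $R$ be a polynomial with integer coefficients and $2\leq\deg R\leq d$, and let $C\geq1$.
In a box of side $W$, the fraction of points $z$ with $|R(z)|\leq CW$ is at most $6dC/\sqrt W$.
\end{lemma}

\begin{proof}
Choose a variable $z_j$ which occurs in a monomial of degree at least two.
View $R$ as a polynomial in $z_j$, of degree $r$, with leading coefficient $\Lambda$. Thus $\Lambda$ is a nonzero polynomial in the other variables.

Let $r\geq2$. Then $\Lambda$ vanishes on at most a fraction $d/W$ of the box.
Fix the other variables so that $\Lambda\neq0$, and hence $|\Lambda|\geq1$.
If $|R(z)|\leq CW$, then $z_j$ is within distance $(CW)^{1/r}\leq\sqrt{CW}$ of one of the $r$ complex roots.
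This leaves at most $3d\sqrt{CW}$ integers $z_j$. The total fraction is at most $4dC/\sqrt W$.

Let $r=1$. Then $\Lambda$ is not constant, so $|\Lambda|\leq\sqrt W$ holds on at most a fraction $3d/\sqrt W$.
If $|\Lambda|>\sqrt W$, at most $3C\sqrt W$ integers $z_j$ give $|R(z)|\leq CW$.
The total fraction is at most $(3d+3C)/\sqrt W$.
\end{proof}

The next lemma is the core of the paper. Its bound depends neither on $\pi$ nor on $\xi$.

\begin{lemma}\label{l:relation}
Let $\delta\in\ZZ^n$ be nonzero and $J=\{j\mid\delta_j\neq0\}$.
There are a vector $g\in\ZZ^n$ and an integer polynomial $Q$ of degree at most $d$,
involving only the parameters and the unknowns $\vx_j$ with $j\notin J$, such that
\[
g\cdot\xi=Q(\xi,\pi)\qquad\text{and}\qquad g\cdot\delta\neq0 .
\]
The entries of $g$ and the coefficients of $Q$ have absolute value at most $(A\|\delta\|)^{100}$.
\end{lemma}

\begin{proof}
Put $B=A\|\delta\|$, $W=B^{30}$ and $L=B^{36}$.
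Call a true equation $g\cdot\xi=Q(\xi,\pi)$ a \emph{short relation} if $g$ and $Q$ have the stated form and size.
Assume for a contradiction that
\begin{equation}\label{eq:short}
g\cdot\delta=0\quad\text{for every short relation.}
\end{equation}
This assumption is unaffected when $\delta$ is multiplied by a nonzero integer.
Keeping $B$ fixed, we replace $\delta$ by $m\delta$. Now all entries of $\delta$ are divisible by $m$, and $\|\delta\|\leq B$.
We write $\delta^+$ and $\delta^-$ for the positive and negative parts of $\delta$, so that
$\delta=\delta^+-\delta^-$ and $|\delta|=\delta^++\delta^-$. Intervals below are intervals of integers.

\medskip\noindent
\emph{Step 1: one equation is often violated.}
By \eqref{eq:min}, for every $t\in(2L,3L]$ there is an index $i$ with $F_i(\xi-t|\delta|)>\xi_i-t|\delta_i|$.
Fix an $i$ which serves for all $t$ in a set $T\subseteq(2L,3L]$ of size at least $L/B$.
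For $z\geq0$ define
\[
D(z)=\xi_i-F_i(\xi-z).
\]
This function is monotone and $D(0)=0$. For $t\in T$ we have $D(t|\delta|)<t|\delta_i|$, so $\delta_i\neq0$.
After replacing $\delta$ by $-\delta$ if necessary, $\beta=\delta_i$ is positive. We obtain
\begin{equation}\label{eq:upper}
0\leq D(z)<t\beta\leq3LB\qquad\text{whenever $t\in T$ and $0\leq z\leq t|\delta|$.}
\end{equation}
Call a piece $(G,P)$ of $F_i$ \emph{active} at $z$ if $G(\xi-z)$ holds and $P(\xi-z)=F_i(\xi-z)$.
At every $z$ as in \eqref{eq:upper}, the value $F_i(\xi-z)$ is finite. So some piece is active there, and its $P$ is a polynomial.

\medskip\noindent
\emph{Step 2: guards do not notice a move along $\delta$.}
We claim that each guard has the same truth value at $\xi-z$ and at $\xi-z+t\delta$,
for all integer vectors $z$ with $\|z\|\leq3LB$ and all $t\in[0,3L]$.

For congruences this holds because $m$ divides $\delta$.
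Suppose that an inequality $g\cdot\vx+g'\cdot\vp+g_0\leq0$ changes its truth value.
Then $g\cdot\delta\neq0$, and the left-hand side at $\xi-z$ has absolute value at most $t\,|g\cdot\delta|\leq3LB^3$.
As $|g\cdot z|\leq3LB^3$, the integer $c=g\cdot\xi+g'\cdot\pi$ satisfies $|c|\leq7LB^3\leq B^{42}$.
So $g\cdot\xi=c-g'\cdot\pi$ is a short relation, contrary to \eqref{eq:short}.

\medskip\noindent
\emph{Step 3: the violation is small.}
For $t\in T$ and $s\in(L,2L]$, let $y=y(t,s)=t\delta^++s\delta^-$. We claim that
\begin{equation}\label{eq:sandwich}
(t-W)\beta\;\leq\;D(y)\;<\;t\beta .
\end{equation}
The second inequality follows from \eqref{eq:upper}, since $s\leq t$. For the first, consider
\[
Y=\{z\in\ZZ^n\mid y_j-W<z_j\leq y_j\text{ for }j\in J,\;\; z_j=0\text{ for }j\notin J\}.
\]
This is a box of side $W$ in the coordinates $J$.
Since $y_j>L$ for $j\in J$, all its points satisfy $0\leq z\leq t|\delta|$.
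Hence some piece $(G,P)$ is active on at least a fraction $1/B$ of $Y$. Let
\[
R(z)=m\,(\xi_i-P(\xi-z)),
\]
regarded as an integer polynomial in the $z_j$ with $j\in J$, the other coordinates being zero.
At the points of $Y$ where the piece is active, $0\leq R(z)=mD(z)\leq3B^8W$.
If $R$ had degree at least two, Lemma~\ref{l:density} would bound the fraction of these points by $18B^9/B^{15}<1/B$.
Therefore
\[
R(z)=h+g\cdot z
\]
for some $h\in\ZZ$ and some $g\in\ZZ^n$ which vanishes outside $J$.

These coefficients are small. Since $1/B>1/W$, for each $j\in J$ the piece is active at two points of $Y$ which differ only in coordinate $j$.
This gives $|g_j|\leq3B^8W\leq B^{40}$.
Evaluating at one such point, where $\|z\|\leq B^{39}$, gives $|h|\leq B^{81}$.
Now substitute $z_j=\xi_j$ for $j\in J$ in the polynomial identity $R(z)=h+g\cdot z$. The result is
\[
(m\,e_i-g)\cdot\xi=h+mP(\xi^0),
\]
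where $e_i$ is the $i$th unit vector, and $\xi^0$ is $\xi$ with the coordinates in $J$ set to zero.
This is a short relation. By \eqref{eq:short}, $g\cdot\delta=m\beta$.

Take $z\in Y$ at which the piece is active, and let $z'=z-(t-W)\delta$.
Then $z'\geq0$, because $z_j>t\delta_j-W\geq(t-W)\delta_j$ whenever $\delta_j>0$.
By Step~2, $G$ holds at $\xi-z'$. Thus $P(\xi-z')\leq F_i(\xi-z')\leq\xi_i$, which means
\[
0\leq R(z')=R(z)-(t-W)\,g\cdot\delta=m\,\bigl(D(z)-(t-W)\beta\bigr).
\]
Since $D(y)\geq D(z)$, this proves \eqref{eq:sandwich}.

\medskip\noindent
\emph{Step 4: a small violation contradicts monotonicity.}
The set $T\times(L,2L]$ makes up at least a fraction $1/B$ of the box $(2L,3L]\times(L,2L]$, which has side $L$.
So there is a piece $(G,P)$ such that, for at least a fraction $1/B^2$ of the pairs $(t,s)$ in this box,
$t\in T$ and the piece is active at $y(t,s)$. Consider the integer polynomial
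\[
E(t,s)=m\,\bigl(P(\xi-t\delta^+-s\delta^-)-\xi_i+t\beta\bigr)
\]
of degree at most $d$. At those pairs it equals $m(t\beta-D(y(t,s)))$, which lies in $[1,B^2W]$ by \eqref{eq:sandwich}.
A non-constant polynomial takes values in this range on at most a fraction $B^2W\cdot d/L\leq1/B^3$ of the box.
Hence $E$ is a positive constant.

Fix one of those pairs. The guard $G$ holds at $\xi-y(t,s)$. By Step~2 it also holds at
\[
\eta=\xi-y(t,s)+t\delta=\xi-(s+t)\delta^-\;\leq\;\xi .
\]
But $m(P(\eta)-\xi_i)=E(0,s+t)>0$. So $F_i(\eta)>\xi_i=F_i(\xi)$, although $F_i$ is monotone.
\end{proof}

\section{Region Trees for Least Solutions}\label{s:trees}

We apply Lemma~\ref{l:relation} repeatedly, each time to a direction that the earlier relations leave free.
Since the relations come from a finite set, they can be guessed without knowing the parameter setting.

The nondeterministic procedure in Fig.~\ref{f:cand} does this. It maintains a set $S$ of equations $g\cdot\vx=\psi(\vp)$
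whose vectors $g$ are linearly independent.
An unknown $\vx_j$ is \emph{determined} by $S$ if $e_j$ lies in the rational span of these vectors.
Gaussian elimination then expresses $\vx_j$ as a rational linear combination of the right-hand sides.
We call the outputs of the procedure \emph{candidates}.

\begin{figure}[hbt]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
{\bf choose} for each unknown one of $-\infty$, $\infty$, ``finite'';\\
let $\vx_1,\ldots,\vx_{n'}$ be the finite unknowns;\quad $S=\emptyset$;\\
{\bf repeat} $n'$ times $\{$\\
\hspace*{1.5em}{\bf choose} $g\in\ZZ^{n'}$ with $\|g\|\leq H$, outside the span of the vectors in $S$;\\
\hspace*{1.5em}{\bf choose} an integer polynomial $Q$ of degree $\leq d$ with coefficients in $[-H,H]$,\\
\hspace*{3em}in $\vp$ and the unknowns determined by $S$;\\
\hspace*{1.5em}replace each unknown in $Q$ by its expression in $\vp$, obtaining $\psi$;\\
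\hspace*{1.5em}add $g\cdot\vx=\psi$ to $S$;\\
$\}$\\
{\bf output} the solution of $S$, together with the chosen infinite values;
\end{minipage}}
\caption{\label{f:cand}Generating candidates for the least solution, where $H=A^{(600n)^n}$.}
\end{figure}

\begin{theorem}\label{t:main}
The least parametric solution $\Xi$ of a monotone guarded system is piecewise polynomial,
and a region tree for it can be computed.
For a system of degree $d$ with $n$ unknowns and $k$ parameters, the tree can be chosen such that:
\begin{enumerate}
\item all polynomials at the leaves have degree at most $d^n$;
\item there are at most $3^n(2H+1)^{n(n+(n+k+1)^d)}$ different leaf labels, where $H=A^{(600n)^n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
After $i$ rounds of the procedure, all right-hand sides in $S$ have degree at most $d^i$.
Each round chooses at most $n+(n+k+1)^d$ integers from $[-H,H]$.
So the candidates obey both bounds, and they can be listed.

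We show that for every $\pi$ some candidate $\alpha$ has $\alpha(\pi)=\Xi(\pi)$.
Choose the infinite values as in $\Xi(\pi)$, and let $\xi$ be its finite part.
Put $H_i=A^{(600n)^i}$. We maintain that after $i$ rounds all equations of $S$ hold at $(\xi,\pi)$,
and that their vectors have norm at most $H_i$.

Let $i<n'$, and let $N\neq\{0\}$ be the space of rational vectors orthogonal to all vectors in $S$.
Let $J$ be the set of coordinates which do not vanish identically on $N$.
The unknowns outside $J$ are precisely the determined ones.
By Cramer's rule, $N$ has a basis of integer vectors $v_0,\ldots,v_{r-1}$ of norm at most $(nH_i)^n$.
For $j\in J$, the $j$th coordinate of $\sum_l w^lv_l$ is a nonzero polynomial in $w$ of degree less than $n$.
Hence some integer $w\in[1,n^2]$ gives a vector $\delta\in N$ whose support is exactly $J$, with
\[
\|\delta\|\leq n\cdot n^{2n}\cdot(nH_i)^n\leq H_i^{5n}.
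\]
Lemma~\ref{l:relation} supplies a relation $g\cdot\xi=Q(\xi,\pi)$ in which $Q$ involves only parameters and determined unknowns.
Its coefficients are bounded by $(AH_i^{5n})^{100}\leq H_{i+1}\leq H$.
As $g\cdot\delta\neq0$, the vector $g$ lies outside the span of the vectors in $S$.
So $g$ and $Q$ are admissible choices for the next round.
After $n'$ rounds, $S$ has a unique solution, whose value at $\pi$ is $\xi$.

It remains to select the right candidate.
Call $\alpha$ \emph{valid} at $\pi$ if its polynomial components take integer values at $\pi$ and $\alpha(\pi)$ is a post-solution.
The latter says that for each $i$ and each piece $(G,P)$ of $F_i$, the guard $G$ implies $P\leq\alpha_i$.
After substituting $\alpha$ and clearing denominators, validity is a polynomial condition on $\pi$.
So is the comparison $\alpha(\pi)\leq\alpha'(\pi)$ of two candidates.
At every $\pi$, the least among the values of the valid candidates exists and equals $\Xi(\pi)$.
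A tree which tests all atoms of these finitely many conditions therefore determines, at each leaf with a nonempty region,
a candidate that is correct throughout the region. Where the test results determine none, the region is empty and any candidate will do.
\end{proof}

The degree $d^n$ is attained by $\vx_1=\vp^d$, $\vx_{i+1}=(\vx_i\vee0)^d$.
The following example shows that monotonicity alone does not suffice: it matters that the pieces are combined by a maximum.
Here and later we use a simple observation.
\begin{quote}
$(*)$\quad If $c\neq0$ and $e$ is odd, no piecewise polynomial function $f$ of one parameter satisfies $f(r^2)=c\,r^e$ for infinitely many positive integers $r$.
\end{quote}
Otherwise the polynomial $\psi$ at one leaf would satisfy $\psi(r^2)=c\,r^e$ identically in $r$, which the parity of the degrees rules out.

\begin{example}\label{e:min}
Consider the equation
\[
\vx=0\vee\vx\vee\bigl((\vx+1)\wedge(\vx+\vp-\vx^2)\bigr),
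\]
where the right-hand side maps $-\infty$ to $0$ and $\infty$ to $\infty$.
It equals $0$ for $\vx<0$. For $\vx\geq0$, it equals $\vx+1$ if $\vx^2<\vp$, and $\vx$ otherwise.
So it is monotone and piecewise polynomial.
Yet for $\vp\geq0$ the least solution is $\lceil\sqrt\vp\,\rceil$, which is not piecewise polynomial by $(*)$.
A minimum of \emph{monotone} guarded maxima is harmless, because its arguments can be given their own unknowns.
\qed
\end{example}

\section{Maximizing Quadratic Functions}\label{s:quadratic}

A best abstract transformer maximizes a function over the integer points described by the current bounds.
For quadratic functions, this can be done one variable at a time, in the manner of Cooper's elimination procedure \cite{Coo72}.

\begin{lemma}\label{l:sup}
If $f(u,v)$ is a guarded maximum of degree at most two, then so is $v\mapsto\sup_{u\in\ZZ^r}f(u,v)$.
Its pieces can be computed from those of $f$.
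\end{lemma}

\begin{proof}
Suprema commute with each other, so it suffices to treat one variable $u$ and one piece $(G,P)$.
If $P=\infty$, the result is the piece $(\exists u\,G,\infty)$.
Otherwise write $P=a\,u^2+\ell(v)\,u+P_0(v)$, where $a$ is a rational constant and $\ell$ is affine.
Let $G_v=\{u\in\ZZ\mid G(u,v)\}$.

The supremum is $\infty$ in exactly three cases: $a>0$ and $G_v$ is infinite;
$a=0<\ell(v)$ and $G_v$ is unbounded above; or $\ell(v)<0=a$ and $G_v$ is unbounded below.
This is a Presburger condition on $v$, and gives one piece with value $\infty$.

Let $M$ be a positive common multiple of the moduli in $G$. Call the following rational affine functions of $v$ \emph{critical}:
the constant $0$; the vertex $-\ell(v)/(2a)$, if $a\neq0$; and, for each inequality of $G$ in which $u$ occurs,
the value of $u$ that makes it tight.
Suppose that the supremum is finite. It is attained, since $P$ is integral on $G_v$.
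Let $u$ be a maximizer of least absolute value.
If $u$ had distance more than $M$ from all critical values, then $u-M$ and $u+M$ would belong to $G_v$,
and $P$ would be strictly monotone or constant between them.
The first case contradicts maximality, and the second contradicts the choice of $|u|$.

So $u=\gamma(v)+j/e$, where $\gamma$ is critical, $e\geq1$ is a common denominator of its coefficients, and $j$ is an integer with $|j|\leq eM$.
For each of these finitely many affine functions $\theta(v)=\gamma(v)+j/e$, form the piece
\[
\bigl(\,\theta(v)\in\ZZ\text{ and }G(\theta(v),v),\;\;P(\theta(v),v)\,\bigr).
\]
Its guard is equivalent to a linear condition, and its polynomial has degree at most two.
Where its guard holds, no such piece exceeds the supremum, and one of them attains the supremum whenever it is finite.
\end{proof}

\section{Parametric Program Analysis and Its Limits}\label{s:programs}

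A \emph{quadratic program} has finitely many program points, a vector $u$ of integer variables, and parameters $\vp$.
Each point $s$ has a linear condition $I_s(u,\vp)$ describing the initial states at $s$, if any.
There are finitely many edges. An edge $(s,G,q,s')$ carries a linear condition $G(u,v,\vp)$
and a vector $q(u,v,\vp)$ of integer polynomials of total degree at most two.
It chooses any integer vector $v$ satisfying $G$, assigns $q(u,v,\vp)$ to $u$, and passes from $s$ to $s'$.
The auxiliary vector $v$ provides nondeterministic input as well as division and remainder by constants.
Assignments of higher degree can be split into quadratic ones, and the results below then apply to the split program.

A \emph{template domain} \cite{SSM05} gives each point $s$ a nonempty finite set of linear forms $\tau(u,\vp)$ with integer coefficients.
For a setting $\pi$, bounds $\xi_{s,\tau}\in\ZzZ$ describe the sets
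\[
\Gamma_s(\xi,\pi)=\{u\mid\tau(u,\pi)\leq\xi_{s,\tau}\text{ for all templates $\tau$ at $s$}\}
\]
of integer states. These sets form an \emph{inductive invariant} if they contain the initial states and are closed under the edges.
As usual \cite{CC77}, define $F_{s',\tau}(\xi,\pi)$ as the supremum of $\tau$ over the initial states at $s'$
and over the successors of $\Gamma_s(\xi,\pi)$ along all edges $(s,G,q,s')$.
Every post-solution of $F$ describes an inductive invariant. Conversely, the tightest bounds of an inductive invariant form a post-solution.
So the least solution describes the \emph{best} inductive invariant of the domain, the one contained in all others.

\begin{theorem}\label{t:programs}
Consider a quadratic program and a template domain with $n$ templates in total.
\begin{enumerate}
\item The bounds of the best inductive invariant are piecewise polynomial functions of the parameters,
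with leaves of degree at most $2^n$. A region tree for them can be computed.
\item Conversely, every piecewise polynomial function $\ZZ^k\to\ZzZ$ is such a bound,
already for intervals and a loop-free quadratic program.
\end{enumerate}
\end{theorem}

\begin{proof}
The mapping $F$ is monotone in $\xi$, because the sets $\Gamma_s$ are.
Fix the infinite bounds. An edge whose source has a bound $-\infty$ contributes nothing, and bounds $\infty$ impose no constraint.
For every other edge, ``$u\in\Gamma_s(\vx,\vp)$ and $G(u,v,\vp)$'' is a linear condition in $u$, $v$, $\vp$ and the finite bounds.
Together with the quadratic polynomial $\tau(q(u,v,\vp),\vp)$, it forms a piece.
The initial states give the piece $(I_{s'},\tau)$.
By Lemma~\ref{l:sup}, the suprema over $u$ and $v$ are guarded maxima of degree at most two.
So $F$ is a monotone guarded system of degree two, and Theorem~\ref{t:main} applies.

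For the converse, turn the region tree into a program whose variables start at $0$.
At each node, it computes the test polynomial by quadratic assignments and branches on the result.
At a leaf with polynomial $\psi$, it computes a multiple $e\psi$ with integer coefficients and divides by the constant $e$ to obtain the output.
For $\infty$ it chooses an arbitrary output, and for $-\infty$ it blocks. All leaves lead to a common exit.
For each $\pi$, the best interval invariant consists of single states along the path selected by the tests, and is empty off this path.
Hence the upper bound of the output at the exit is the value of the tree.
\end{proof}

Once the tree is built, the best invariant for a given $\pi$ is found with a number of arithmetic operations independent of $\pi$.
All additive constants of a program, and all coefficients of linear terms in its assignments, can be made parameters without exceeding degree two.
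The number of operations is then independent of their magnitudes as well.

Now attach linear conditions to program points as assertions.
Call $\pi$ \emph{safe} if some inductive invariant of the template domain implies all assertions for $\pi$.

\begin{theorem}\label{t:safe}
For a quadratic program with linear assertions and a template domain, one can compute a polynomial condition that defines the safe settings.
If there is just one parameter, one can compute a linear condition instead.
In that case it is decidable whether some setting is safe, and whether all settings are safe.
\end{theorem}

\begin{proof}
A setting is safe exactly if its best invariant implies the assertions.
Once the infinite bounds are fixed, this implication is a Presburger formula in the finite bounds and the parameters,
and hence equivalent to a linear condition.
At each leaf of the tree from Theorem~\ref{t:programs}, substitute the leaf label and conjoin the tests on the path.
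The disjunction over all leaves defines the safe settings.

A polynomial in one variable has constant sign above a computable bound, and likewise below a computable bound.
Its residue modulo $r$ depends only on the residue of its argument.
So a polynomial condition in one variable can be converted into a linear one.
\end{proof}

For a sufficiently large number of parameters, the existence of a safe setting is undecidable.
Loops play no role in this: a program can evaluate an arbitrary polynomial in $\vp$ and assert that the result is zero,
which gives Hilbert's tenth problem \cite{Mat93}.
For the same reason we allow region trees to have empty regions.

Finally, we show that the assumptions on programs are needed.

\begin{example}\label{e:limits}
Each of the following programs has one parameter and is analyzed with intervals.
In each case, the best upper bound of $u$ is not piecewise polynomial, by $(*)$.
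\begin{enumerate}
\item \emph{A quadratic guard.} Choose $v$ with $v^2\leq\vp$ and set $u=v$. At $\vp=r^2$, the bound is $r$.
\item \emph{A cubic assignment.} Choose $v\geq0$ and set $u=3\vp v-v^3$ in a single step. At $\vp=r^2$, the bound is $2r^3$.
\item \emph{Division by a variable.} For $\vp\geq2$, consider
\[
u=2;\quad{\bf while}\;({\it true})\;\;u=\bigl\lceil\,\vp\,/\,\lfloor\vp/u\rfloor\,\bigr\rceil;
\]
The loop body is a monotone mapping of $[2,\vp]$ into itself. It never decreases $u$, and it fixes $u$ exactly if $u$ divides $\vp$.
So the best upper bound at the loop head is the least prime factor of $\vp$.
At $\vp=r^2$ with $r$ prime, this is $r$.
Here any closed form that could be evaluated in polynomial time would factor integers in polynomial time.\qed
\end{enumerate}
\end{example}

\section{Related Work}\label{s:related}

The question studied here, and the use of region trees to answer it, come from Gawlitza, Schwarz and Seidl \cite{GSS14}.
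Their algorithm is practical for few parameters. Ours does not compete with it on linear systems.
Monniaux \cite{Mon10} obtains optimal parametric template invariants by quantifier elimination over the reals.
His method applies to Presburger arithmetic as well, so the existence of closed forms for $d=1$ is not new.
Our contribution is the case $d\geq2$.

Exact interval analysis without parameters has been studied by Su and Wagner \cite{SW04}, Leroux and Sutre \cite{LS07},
and Gawlitza and Seidl \cite{GS07}. The last two papers include interval multiplication.
The number of arithmetic operations in \cite{GS07} is independent of the constants,
so closed forms for the division-free interval equations treated there are implicit in that work.
It does not cover integer rounding, which arises from division by constants and from best transformers for general linear guards and templates.
Rounding is known to make fixpoint problems hard: Bordeaux et al.\ \cite{BKNV11} prove NP-completeness for the propagation of linear integer bounds.
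Monniaux and Seidl \cite{MS26} recently showed that max-policy iteration terminates with \emph{a} solution for general monotone integer operators,
including division by constants. They guarantee the \emph{least} solution under a concavity condition,
which for integers they obtain for division-free systems.
Theorem~\ref{t:main} gives the least solution with both multiplication and division by constants, for all parameter settings at once.
For relational templates, strategy iteration is exact for affine programs over the rationals \cite{GS07b},
while quadratic arithmetic over the reals has been handled through semidefinite relaxation \cite{AGG10}.

Bogart, Goodrick and Woods \cite{BGW17} prove eventually quasi-polynomial behavior for Presburger arithmetic with multiplication by one parameter,
and Mansutti and Starchak \cite{MSt25} give quantifier elimination for it in an extended language.
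These results apply to the case of a single parameter in which unknowns are never multiplied with each other.

Two ideas in our proof have precedents.
Givan, McAllester, Witty and Kozen \cite{GMWK02} decide linear integer constraints combined with constraints $x\leq yz$,
using the fact that products outgrow linear terms along a positive direction (see also \cite{Preq26}).
In our setting the polynomials are arbitrary and only their maximum is monotone, which is what Steps~3 and~4 of Lemma~\ref{l:relation} deal with.
Lokshtanov \cite{Lok15} solves integer quadratic programs by successively guessing independent linear equations that an optimum satisfies.
The procedure of Fig.~\ref{f:cand} follows the same pattern, and Lemma~\ref{l:sup} combines a similar local optimality argument with Cooper's method.

\section{Conclusion}\label{s:conc}

Least solutions of monotone guarded systems are piecewise polynomial in their parameters,
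although the arithmetic in which they are defined is undecidable.
For programs with linear guards and quadratic assignments, this characterizes exactly how the bounds of best template invariants can depend on parameters.
In particular, such an invariant has only finitely many modes, and within each mode every finite bound is a polynomial.

Our bound on the number of candidates is doubly exponential in the number of unknowns, and translating a program into equations adds further cost.
It remains open whether a strategy iteration can discover the relations of Lemma~\ref{l:relation} on demand.
That would be the natural route to a practical parametric analyzer for non-linear programs.

\end{document}
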